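# A Short Proof of the ADGAC Guarantees for Learning with Noisy Labels and Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Miller, Singh and Dubrawski showed that, given noisy pairwise comparisons, a classifier can be learned with about as many noisy labels as a one-dimensional threshold. Their algorithm, ADGAC, sorts a sample and runs a binary search over groups of consecutive points. We give a short proof of its guarantee, and of the resulting theorem for generic hypothesis classes. The original analysis shows that the sorted groups are nearly pure and that their majority labels are monotone. We need only that a group contains a few points of the sign it votes for. One count of inversions then handles Tsybakov, Massart and adversarial label noise together. Under Tsybakov noise with exponent $\kappa$, the argument also raises the tolerated comparison noise from order $\varepsilon^{2\kappa}\delta$ to order $\varepsilon^{\kappa+1}\delta$. The new exponent is optimal for ADGAC.

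## 1 Introduction

An expert who finds it hard to label an instance can often say which of two instances is more likely to be positive. With perfect comparisons, one could sort a sample and locate the class boundary with a few labels. Real comparisons contain errors and cycles, so the sorted list need not have a boundary at all.

Xu et al. [13] proved that sorting and searching still work when the comparison errors are adversarial and the labels are noisy. Their main result is that the subroutine ADGAC labels all but $\varepsilon n$ points of a sample of size $n$ correctly, with a number of label queries that does not grow with $n$ [13, Theorems 4 and 5]. Placed inside the A$^2$ algorithm [4], it learns any VC class with a label complexity independent of the dimension [13, Theorems 6 and 7]. Their proof, the only one we know of, determines the structure of the sorted list and follows the search through several cases. We show that this structure is not needed.

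**Our Contributions:**

- We prove the guarantee for ADGAC by one argument for all the label noise models (Theorem 4). A single count (Lemma 7) replaces the structural claims and the case analysis. We also prove the facts about Quicksort that [13] imports from [2], so the proof uses only textbook inequalities.
- We deduce the guarantee for A$^2$-ADGAC (Theorem 5). The only further tool is the classical VC inequality.
- Both theorems tolerate more comparison noise than the originals when $\kappa>1$. An example shows that the exponent for ADGAC cannot be improved again (Theorem 6).

Table 1 compares the two analyses. The application to halfspaces and the lower bounds in [13] are separate results, which we do not revisit.

*Table 1: Guarantees for A$^2$-ADGAC, omitting constants and logarithmic factors.*

| Label noise | Analysis | # Label | # Query | Tolerated comparison noise |
|---|---|---|---|---|
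| Tsybakov ($\kappa$) | [13] | $\varepsilon^{2-2\kappa}$ | $\theta\varepsilon^{2-2\kappa}+d\theta$ | $\varepsilon^{2\kappa}\delta$ |
| Tsybakov ($\kappa$) | This paper | $\varepsilon^{2-2\kappa}$ | $\theta\varepsilon^{2-2\kappa}+d\theta$ | $\varepsilon^{\kappa+1}\delta$ |
| Adversarial ($\nu=O(\varepsilon)$) | Both | $1$ | $d\theta$ | $\varepsilon^2\delta$ |

## 2 Preliminaries

**Notations:** The pair $(X,Y)$ takes values in $\mathcal X\times\{-1,1\}$, and $\mathrm{err}(h)=\Pr[h(X)\ne Y]$. The class $\mathbb C$ has VC dimension $d$, and $h^*$ minimizes the error over $\mathbb C$. The *sign* of a point $x$ is $h^*(x)$. We write
$$\Delta(h)=\Pr[h(X)\ne h^*(X)],\qquad B(h^*,r)=\{h\in\mathbb C:\Delta(h)\le r\}.$$
The set $\mathrm{DIS}(V)$ consists of the points where two members of $V$ differ, and $\theta=\sup_{r>0}\Pr[X\in \mathrm{DIS}(B(h^*,r))]/r$ is the disagreement coefficient. We take $d,\theta\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and make the usual measurability assumptions.

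**Problem Setup:** A label query at $x$ returns a draw of $Y$ given $X=x$. A comparison query returns $Z(x,x')\in\{-1,1\}$, where $1$ ranks $x$ above $x'$. Given the instances, the oracles' answers and the algorithm's coins are independent. In particular, $Z$ may be any fixed function. The goal is to find $\hat h$ with $\Delta(\hat h)\le\varepsilon$. The numbers of queries of the two kinds are $\mathsf{SC}_{\rm label}$ and $\mathsf{SC}_{\rm comp}$.

**Condition 1** (Adversarial label noise). $\Pr[Y\ne h^*(X)]=\nu$.

**Condition 2** (Tsybakov label noise). For some $\kappa\ge1$ and $\mu>0$, every classifier $h$ satisfies $\mathrm{err}(h)-\mathrm{err}(h^*)\ge\mu\Delta(h)^\kappa$. Massart noise is the case $\kappa=1$.

**Condition 3** (Adversarial comparison noise). For independent instances $X,X'$, we have $\Pr[Z(X,X')(h^*(X)-h^*(X'))<0]=\nu'$.

In the arXiv text of [13], Condition 2 is displayed for $h\in\mathbb C$, with $h^*$ Bayes optimal. The proof there takes it to mean the pointwise bound $\Pr[|\eta(X)-\frac12|<t]\le\tilde\mu t^{1/(\kappa-1)}$, where $\eta(x)=\Pr[Y=1\mid X=x]$. Up to constants, that is the condition for all classifiers [5], as stated above.

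This reading is necessary. Let $\mathbb C$ consist of the two constant classifiers, let $X$ be uniform on $[0,1]$, and compare points by value. Let $\mathbb E[Y\mid X]$ be $-1$ on the lower half and negative but arbitrarily close to $0$ on the upper half. The inequality then holds within $\mathbb C$ with $\kappa=1$ and $\mu=1/2$, yet ADGAC's decisions on the upper half are essentially coin tosses.

To treat the label models together, **we set $\kappa=1$ and $\mu=1/2$ under Condition 1**. In both models we define
$$\gamma(\varepsilon)=\mu\,(\varepsilon/48)^{\kappa-1}.$$
As in the proofs of [13], unspecified constants may depend on $\kappa$ and $\mu$.

## 3 Active Data Generation with Adversarial Comparisons (ADGAC)

### 3.1 Algorithm Description

The following is the subroutine of [13], with rounding made explicit.

> **Subroutine** ADGAC$(S,n,\varepsilon,k)$
>
> 1. Sort $S$ in increasing order by Quicksort with uniformly random pivots. To compare two points, pass them to $Z$ in random order.
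> 2. Cut the list into consecutive groups $S_1,\dots,S_N$ of size $g=\lfloor\varepsilon n/2\rfloor$. The last group may be smaller.
> 3. Set $t_{\min}=1$ and $t_{\max}=N$. While $t_{\min}<t_{\max}$:
>    - Let $t=\lfloor(t_{\min}+t_{\max})/2\rfloor$, and *probe* $S_t$ by querying the labels of $k$ uniformly random points in it.
>    - The group *votes* $+1$ if these labels have a nonnegative sum, and $-1$ otherwise.
>    - After a vote of $+1$, set $t_{\max}=t$. After a vote of $-1$, set $t_{\min}=t+1$.
> 4. Let $\tau=t_{\min}$. Label the groups before $S_\tau$ with $-1$ and all other groups with $+1$.

In [13], step 4 is phrased in terms of the last group probed, which receives its own vote. That group is $S_\tau$ if it voted $+1$ and $S_{\tau-1}$ otherwise, so the labeling is the same.

The $k$ points are drawn without replacement, as in [13], which presupposes $k\le g$. The analysis also covers drawing with replacement, for any $k$, if repeated queries receive fresh answers. No group is probed twice, and $S_N$ is never probed.

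### 3.2 Theoretical Analysis of ADGAC

**Theorem 4.** *Assume Condition 3, and either Condition 2 or Condition 1 with $\nu\le\varepsilon/192$. Put $\gamma=\gamma(\varepsilon)$. Let $\tilde S$ be an i.i.d. sample of $n\ge2/\varepsilon$ instances, and let $S\subseteq\tilde S$ be an arbitrary subset, of size $m\ge1$. The probability that ADGAC$(S,n,\varepsilon,k)$ disagrees with $h^*$ on more than $\varepsilon n$ points is at most*
$$\frac{128\,\nu'}{\gamma\varepsilon^2}+e^{-\varepsilon n/144}+\log_2(8/\varepsilon)\,e^{-k\gamma^2/32}.\tag{1}$$
*The subroutine makes $O(m\log m)$ comparisons in expectation and at most $k\lceil\log_2\lceil 4m/(\varepsilon n)\rceil\rceil$ label queries.*

The proof is in Appendix C. The bound (1) is at most $\delta$ once
$$\nu'\le\frac{\gamma\varepsilon^2\delta}{384},\qquad n\ge\frac{144}{\varepsilon}\log\frac3\delta,\qquad k\ge\frac{32}{\gamma^2}\log\frac{3\log_2(8/\varepsilon)}{\delta}.\tag{2}$$
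Since $\gamma=\Theta(\varepsilon^{\kappa-1})$, for small $\varepsilon$ these requirements follow from the hypotheses of [13, Theorem 4], namely
$$\nu'\le C_2\varepsilon^{2\kappa}\delta,\qquad n=\Omega\big(\varepsilon^{1-2\kappa}\log(1/\delta)\big),\qquad k=C_3\,\varepsilon^{2-2\kappa}\log\frac{\log(1/\varepsilon)}{\delta}.$$
So that theorem follows, with the same query bounds. Under Condition 1, the same substitution with $\kappa=1$ gives [13, Theorem 5].

## 4 A$^2$-ADGAC: Learning of Generic Hypothesis Class

Let $s=\lceil\log_2(1/\varepsilon)\rceil$, $\varepsilon_i=2^{-(i+2)}$ and $V_0=\mathbb C$. In round $i=1,\dots,s$, the algorithm A$^2$-ADGAC of [13] draws $n_i$ fresh instances. It labels those in $\mathrm{DIS}(V_{i-1})$ by ADGAC with parameters $n_i,\varepsilon_i,k_i$. The set $V_i$ consists of the members of $V_{i-1}$ that contradict at most $\varepsilon_in_i$ of these labels. The output is any $\hat h\in V_s$.

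**Theorem 5.** *There are constants $c,C>0$ for which the following holds. Assume Condition 3 with $\nu'\le c\,\varepsilon^{\kappa+1}\delta$, and either Condition 2 or Condition 1 with $\nu\le c\,\varepsilon$. Let*
$$n_i\ge\frac{C}{\varepsilon_i}\Big(d\log\frac1{\varepsilon_i}+\log\frac1\delta\Big),\qquad k_i\ge C\varepsilon_i^{2-2\kappa}\log\frac s\delta,$$
*and put $M_i=16\,\theta\varepsilon_in_i$. On an event $G$ of probability at least $1-\delta$, A$^2$-ADGAC returns $\hat h$ with $\Delta(\hat h)\le\varepsilon$, and*
$$\mathsf{SC}_{\rm label}=O\Big(\log\big(2\min\{\theta,1/\varepsilon\}\big)\sum_{i=1}^s k_i\Big).$$
*Moreover, $\mathbb E[\mathsf{SC}_{\rm comp}\mid G]=O\big(\sum_{i=1}^sM_i\log M_i\big)$.*

The proof is in Appendix D. As in the proof in [13], queries are counted on the event of success.

The parameters of [13, Theorem 6] meet these requirements. With them, the label bound is
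$$O\Big(\log\frac1\varepsilon\cdot\log\big(2\min\{\theta,1/\varepsilon\}\big)\cdot\varepsilon^{2-2\kappa}\log\frac s\delta\Big),$$
and the comparison bound is
$$O\big(\log(1/\varepsilon)\,M\log M\big),\qquad M=\theta\big(d\log(1/\varepsilon)+\varepsilon^{2-2\kappa}\log(1/\delta)\big).$$
Up to constants and iterated logarithms, $\log M$ is at most $\log(d\theta)+(2\kappa-2)\log(1/\varepsilon)$. These are the bounds of that theorem, including the saving of one factor $\log(1/\varepsilon)$ under Massart noise.

The parameters of [13, Theorem 7] also qualify, and give the label bound above with $\kappa=1$. The comparison bound displayed in that theorem carries the round index $i$. It is our cost per round, $M_i\log M_i$.

## 5 Lower Bound

The shorter proof gives the correct power of $\varepsilon$ for ADGAC. The following result, proved in Appendix E, is not needed for Theorems 4 and 5.

**Theorem 6.** *For every $\kappa\ge1$ and $\varepsilon\le1/8$, there are oracles satisfying Conditions 2 and 3, with $\mu=1/4$ and $\nu'\le8^\kappa\varepsilon^{\kappa+1}$, for which the following holds. If $n$ and $k\le g$ satisfy their bounds in (2), then ADGAC$(\tilde S,n,\varepsilon,k)$ mislabels more than $\varepsilon n$ points with probability at least $1-\delta$.*

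## 6 Conclusion

The error of ADGAC is controlled by the number of inversions in the sorted list and by the two votes next to the final cut. This gives one short analysis for all the label noise models, with the optimal exponent for the subroutine's noise tolerance. Theorem 6 concerns ADGAC only, and other algorithms may tolerate more.

## A Our Techniques

**Votes as Witnesses:** The proof in [13] shows in turn that at most one group is mixed, that the majority signs are monotone, that a mixed group lies at the boundary, and that the search stops near the boundary. It then counts the errors in two cases. We omit all five steps.

A group of size $g$ that votes $+1$ contains, with high probability, at least $\gamma g/8$ positive points. Each negative point later in the list is inverted with all of them, so there are few such points. The symmetric statement holds for a vote of $-1$. Whatever the votes are, binary search stops between a vote of $-1$ and a vote of $+1$, or at an end of the list. A vote need not even agree with the majority sign of its group.

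**Noise Tolerance:** Excluding two mixed groups multiplies two minorities of size about $\gamma g$, so it allows only about $\gamma^2g^2$ inversions. Our count multiplies $\gamma g$ by $g$. This turns $\varepsilon^{2\kappa}$ into $\varepsilon^{\kappa+1}$.

**What Is Retained:** The algorithms are those of [13]. So are the uses of Markov's inequality for inversions, Chernoff's bound for very noisy points, and Hoeffding's inequality for votes. The induction over rounds in Appendix D is the standard one [4, 7, 13].

## B Additional Related Work

Lemma 8 is due to Ailon and Mohri [2], who build on [1]. Cancellation around a directed triangle is their idea. We apply it to a single pivot and use induction, which avoids their decomposition of the whole run. An inductive proof for the case of one positive point appears in [14, Lemma 4].

It is folklore that binary search finds an adjacent sign change without monotonicity. Bounding inversions from below by a product of two counts is already done in the case analysis of [13]. Square-root bounds that convert ranking error into classification error appear in [11] and [13, Theorem 12].

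Comparison queries have also been studied without noise [10], with random comparison noise [9], and with crowds of annotators [12]. Those models differ from Condition 3, under which a comparison may be wrong every time it is asked.

## C Proof of Theorem 4

A *tournament* chooses exactly one of $u\prec v$ and $v\prec u$ for each pair of points. A list is a special case, with $u\prec v$ when $u$ comes first. An *inversion* is a pair $u\prec v$ with $u$ positive and $v$ negative. Repeated instances in a sample count as distinct points.

The first lemma is the main step, and it is deterministic.

**Lemma 7.** *Suppose that the sorted list has $K$ inversions, and that every probed group contains at least $r>0$ points of the sign it votes for. Then ADGAC mislabels at most $g+K/r+\sqrt K$ points.*

*Proof.* The mislabeled points are the $a$ positive points before $S_\tau$ and the $b$ negative points in or after $S_\tau$. They form $ab$ inversions, so $\min\{a,b\}\le\sqrt K$.

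If $\tau<N$, then $S_\tau$ voted $+1$, so each negative point after $S_\tau$ lies in at least $r$ inversions. Hence $b\le g+K/r$, which also holds when $\tau=N$. Likewise, either $\tau=1$ or $S_{\tau-1}$ voted $-1$, so $a\le g+K/r$. Add the bounds on $\min\{a,b\}$ and $\max\{a,b\}$. ∎

The next two lemmas describe the two oracles.

**Lemma 8** (Ailon and Mohri). *Run Quicksort on a tournament with $m$ points. The expected number of inversions in the output equals the number in the tournament. The expected number of comparisons is $O(m\log m)$.*

*Proof.* We prove the first claim by induction on $m$. A pivot $p$ splits the other points into $L=\{u:u\prec p\}$ and $R=\{v:p\prec v\}$. Reverse every relation $v\prec u$ with $u\in L$ and $v\in R$. The output agrees with this new tournament on all pairs not inside $L$ or inside $R$. By induction on $L$ and $R$, its expected number of inversions given $p$ is that of the new tournament.

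Reversing $v\prec u$ changes the number of inversions by $(h^*(u)-h^*(v))/2$. The pivot $p$ reverses this relation exactly when $u\prec p\prec v\prec u$ is a cycle. Summing over $p$ therefore counts each side of each 3-cycle once. The three changes around a cycle add up to zero, which proves the first claim.

Among any three points, at most two have the other two on the same side. So a random pivot in a list of $j\ge2$ points leaves, on average, at most $\frac2j\binom j3\le\frac23\binom j2$ pairs together. The expected number of pairs sharing a list at recursion depth $i$ is thus at most $(2/3)^im^2$. Only such pairs are compared at depth $i$, and at most $m$ of them are. The expected total is at most $\sum_{i\ge0}\min\{m,(2/3)^im^2\}=O(m\log m)$ for $m\ge2$. ∎

Let $\rho(x)=h^*(x)\,\mathbb E[Y\mid X=x]\in[-1,1]$. Call $x$ *weak* if $\rho(x)<\gamma$.

**Lemma 9.** *Under the assumptions of Theorem 4, $\rho(X)\ge-2\gamma$ almost surely, and $X$ is weak with probability at most $\varepsilon/48$. In particular, $\gamma\le1$.*

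*Proof.* Under Condition 1 we have $\gamma=1/2$, so $\rho\ge-2\gamma$. The label of a weak point is wrong with probability more than $1/4$, so the weak points have mass at most $4\nu\le\varepsilon/48$.

Flipping $h^*$ on a set $A$ increases its error by $\mathbb E[\rho\mathbf 1_A]$. Condition 2 therefore says that
$$\mathbb E[\rho\mathbf 1_A]\ge\mu\Pr[A]^\kappa\quad\text{for all }A.\tag{3}$$
This forces $\rho\ge0$ almost surely. If the set $A$ of weak points had mass $q>\varepsilon/48$, we would get the contradiction $\gamma q>\mathbb E[\rho\mathbf 1_A]\ge\mu q^\kappa\ge\gamma q$. ∎

We use two standard tail bounds.

- *Chernoff.* A binomial variable with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- *Hoeffding* [8]. Let $y\in\{-1,1\}$. Suppose that the label $Y$ of a uniform point of a group has $\mathbb E[yY]\le-\lambda<0$. Then the group votes $y$ with probability at most $e^{-k\lambda^2/2}$.

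The second bound holds for both ways of sampling. Indeed, let $\varphi(x)=\mathbb E[e^{\lambda yY}\mid X=x]$. Its group average satisfies $\bar\varphi\le e^{-\lambda^2/2}$ by Hoeffding's lemma. If $x_1,\dots,x_k$ are the queried points, the vote is $y$ with probability at most $\mathbb E\prod_j\varphi(x_j)$. This equals $\bar\varphi^{\,k}$ with replacement, and is at most $\bar\varphi^{\,k}$ without replacement by Maclaurin's inequality.

*Proof of Theorem 4.* Since $\varepsilon n\ge2$, we have $\varepsilon n/4\le g\le\varepsilon n/2$. The number of probes is at most
$$\lceil\log_2N\rceil\le\lceil\log_2\lceil4m/(\varepsilon n)\rceil\rceil\le\log_2(8/\varepsilon).$$
Together with Lemma 8, this gives the query bounds. We now exclude three events, one for each term of (1).

*Inversions.* Quicksort compares each pair at most once, so we may draw the comparisons for all pairs of $\tilde S$ in advance. By Condition 3, the resulting tournament has $\binom n2\nu'$ inversions in expectation, and its restriction to $S$ has no more. By Lemma 8 and Markov's inequality, the sorted list has
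$$K\le\gamma g^2/16$$
inversions, except with probability at most $8n^2\nu'/(\gamma g^2)\le128\nu'/(\gamma\varepsilon^2)$.

*Weak points.* By Lemma 9 and Chernoff's bound, $\tilde S$ has at most $\varepsilon n/24\le g/6$ weak points, except with probability at most $e^{-\varepsilon n/144}$. The average of $\rho$ over any $g$ points of $\tilde S$ is then at least $\frac56\gamma-\frac16\cdot2\gamma=\gamma/2$.

*Votes.* Condition on such a sample, on the sorted list, and on the earlier probes. Put $r=\gamma g/8$. Suppose that the group now probed has fewer than $r$ points of sign $y$. This can hold for at most one $y$. For every $x$,
$$\mathbb E[yY\mid X=x]=y\,h^*(x)\rho(x)\le2\cdot\mathbf 1[h^*(x)=y]-\rho(x).$$
The average of the right side over the group is at most $\gamma/4-\gamma/2=-\gamma/4$. So the group votes $y$ with probability at most $e^{-k\gamma^2/32}$. A union bound over the probes gives the last term of (1).

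Outside these three events, Lemma 7 applies. The number of mislabeled points is at most
$$g+K/r+\sqrt K\le g+g/2+g/4<\varepsilon n.\qquad∎$$

## D Proof for A$^2$-ADGAC

We use the relative VC inequality ([3]; see [6, Section 3] for a full proof). Let $\hat\Delta(h)$ be the fraction of $n\ge d$ i.i.d. instances on which $h$ and $h^*$ differ. For every $t>0$,
$$\Pr\Big[\exists h\in\mathbb C:\ \Delta(h)-\hat\Delta(h)>t\sqrt{\Delta(h)}\Big]\le4(2en/d)^de^{-nt^2/4}.\tag{4}$$

*Proof of Theorem 5.* Let $m_i$ be the number of points passed to ADGAC in round $i$. Call the round *good* if

- (a) ADGAC mislabels at most $\varepsilon_in_i$ points;
- (b) every $h\in\mathbb C$ with $\hat\Delta(h)\le2\varepsilon_i$ on the $n_i$ instances of the round has $\Delta(h)\le4\varepsilon_i$;
- (c) $m_i\le M_i$.

Let $G$ be the event that all rounds are good.

*Correctness.* We claim that $h^*\in V_i\subseteq B(h^*,2^{-i})$ if the first $i$ rounds are good. This holds for $i=0$. In round $i$, property (a) keeps $h^*$ in $V_i$. Any $h\in V_i$ agrees with $h^*$ outside $\mathrm{DIS}(V_{i-1})$, and each of $h,h^*$ contradicts at most $\varepsilon_in_i$ of the labels inside it. So $\hat\Delta(h)\le2\varepsilon_i$, and (b) gives $\Delta(h)\le2^{-i}$. On $G$ we conclude that $\Delta(\hat h)\le2^{-s}\le\varepsilon$.

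*Probability.* Condition on a history in which the rounds before $i$ are good.

- Since $\varepsilon_i>\varepsilon/8$, Theorem 4 applies when $c$ is small. It bounds the probability that (a) fails by (1), with parameters $\varepsilon_i,n_i,k_i$.
- A classifier violating (b) has $\Delta-\hat\Delta>\Delta/2>\sqrt{\varepsilon_i\Delta}$. Apply (4), and then the inequality $ex\le e^x$ with $x=\varepsilon_in_i/(8d)$. This shows that (b) fails with probability at most $4(16/\varepsilon_i)^de^{-\varepsilon_in_i/8}$.
- By the claim, $\mathrm{DIS}(V_{i-1})$ has mass at most $8\theta\varepsilon_i$. By Chernoff's bound, (c) fails with probability at most $e^{-8\theta\varepsilon_in_i/3}$.

Now sum over $i$, with $c$ small and $C$ large. The first terms of (1) form a geometric series with sum $O(\nu'/\varepsilon^{\kappa+1})$, which is at most $\delta/4$. By the choice of $k_i$, the third term of (1) is at most $\delta/(4s)$ in each round. By the choice of $n_i$, the other three terms of round $i$ total at most $\delta\varepsilon_i$, and $\sum_i\varepsilon_i\le1/4$. Hence $\Pr[G]\ge1-\delta$.

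*Queries.* On $G$ we have $m_i/(\varepsilon_in_i)\le\min\{16\theta,8/\varepsilon\}$, so Theorem 4 gives the label bound. Let $Q_i$ be the number of comparisons in round $i$. Since $\Pr[G]\ge1/2$, Lemma 8 gives
$$\mathbb E[Q_i\mid G]\le2\,\mathbb E\big[Q_i\mathbf 1[m_i\le M_i]\big]=O(M_i\log M_i).\qquad∎$$

## E Proof of the Lower Bound

*Proof of Theorem 6.* Let $\beta=(8\varepsilon)^{\kappa-1}/2\le1/2$. Take $X=(U,W)$, where $U$ is uniform on $[0,1]$ and $W$ is an independent bit with mean $\beta$. The comparison oracle orders points by $U$. The points with $U\le4\varepsilon$ and $W=0$ are negative and have $\rho=\beta/2$. All other points are positive and have $\rho=1$.

A set $A$ of mass $q\le8\varepsilon$ has $\mathbb E[\rho\mathbf 1_A]\ge q\beta/2\ge q^\kappa/4$. A set of mass $q>8\varepsilon$ has $\mathbb E[\rho\mathbf 1_A]\ge q-4\varepsilon\ge q/2$. So (3), and hence Condition 2, holds with $\mu=1/4$. A comparison can be wrong only if both points have $U\le4\varepsilon$ and their bits differ. It is then wrong half the time, so
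$$\nu'=16\beta(1-\beta)\varepsilon^2\le8^\kappa\varepsilon^{\kappa+1}.$$

Condition on the values of $U$ in the sample, which determine the sorted list. The labels of distinct points are then independent, each with mean at least $\beta-(1-\beta)\beta/2\ge\beta/2\ge\gamma(\varepsilon)$. By Hoeffding's inequality and (2), all votes are $+1$ except with probability at most $\delta/3$. In that case every point is labeled $+1$.

Unconditionally, the number of negative points is binomial with mean at least $2\varepsilon n$. By the lower-tail Chernoff bound, it exceeds $\varepsilon n$ except with probability at most $e^{-\varepsilon n/4}\le\delta/3$. ∎
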